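# Aligning Kronecker Adapters: The Sharp Initialization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker adapter trained from a small initialization aligns with the first gradient of full fine-tuning. The guarantee of Bai et al. (2026) reaches alignment error $\theta$ from an initialization of order $\theta^{3\kappa/2}$, where $\kappa$ is the condition number of the reshaped gradient. We show that the correct order is $\theta^{\kappa_\eta+1/2}$, where $\kappa_\eta\le\kappa$ tends to $\kappa$ as the learning rate vanishes. The upper bound allows gradients of any Kronecker rank and smooth nonlinear losses. The lower bound holds for Gaussian inputs at every training time. For small $\theta$, the two bounds also match in the sample size, the component dimensions and the number of components. The exponential dependence on $\kappa$ disappears once the sample size exceeds order $\theta^{-2}$, up to logarithms.

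## 1 Introduction

Adapters fine-tune a pretrained weight $W_0\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ through a structured update with few parameters. LoRA (Hu et al., 2022) uses a low-rank product. Kronecker adapters (Edalati et al., 2022; Bai et al., 2026) use
$$W=W_0+\sum_{i=1}^rB^{(i)}\otimes A^{(i)},\qquad A^{(i)}\in\mathbb R^{r_1\times d_{\rm in}/r_2},\quad B^{(i)}\in\mathbb R^{d_{\rm out}/r_1\times r_2}.$$

Bai et al. derive rules for choosing $(r_1,r_2,r)$ from an alignment theorem. Let $m=r_1d_{\rm in}/r_2$, and let the reshaped first gradient have rank $r^*$, norm $\sigma_1$ and condition number $\kappa$. For $r\ge2r^*$, their Theorem B.1 gives alignment error $\theta$ when the initialization scale satisfies
$$\alpha\le\Big(\frac{\theta}{24\sqrt m}\Big)^{3\kappa/2}\sqrt{\frac{\sigma_1}{94.5\,m\sqrt r}}.\tag{1}$$
For $r^*\le r<2r^*$, their Theorem 3.2 has $\theta\xi/r$ in place of $\theta$, where $\xi$ controls the failure probability. A sufficient condition need not show how the dynamics really depend on a design parameter. This leaves two questions:

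- *What is the true initialization threshold?*
- *Is the exponential dependence on $\kappa$ necessary?*

We answer them with three results.

- **A larger admissible initialization.** For $r\ge 2r^*$ and small $\theta$, condition (1) can be replaced by
$$\alpha\lesssim\Big(c\,\theta\sqrt{\frac rm}\Big)^{\kappa_\eta}\sqrt{\frac{\sigma_1\theta}{\epsilon\,r\,r^*}},\qquad \epsilon\asymp\sqrt{\frac{r_2+d_{\rm in}/r_2}{N}},\tag{2}$$
where $N$ is the sample size. The full theorem does not need $r\ge r^*$.
- **A matching lower bound.** There are instances on which a larger, but still polynomially small, initialization never reaches error $\theta$. Thus (2) is optimal up to multiplying $\theta$ by a constant depending only on $r^*$.
- **A transition in the sample size.** As $\theta\to0$, the threshold becomes at least nearly linear in $\theta$ once $N$ exceeds order $\theta^{-2}$, up to logarithms.

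### 1.1 Related Works

**Alignment of adapters.** The closest results are those of Bai et al. (2026) and the LoRA theorem of Zhang et al. (2025), which they adapt. Both follow Stöger and Soltanolkotabi (2021) in bounding the distance between the trajectory and its linearization. That comparison charges the error made by the strongest direction to the weakest one, which causes the exponent $3\kappa/2$. Xu et al. (2025) and Liu et al. (2026) study LoRA subspaces in other models. We know of no earlier matching lower bound.

**Factorized gradient descent.** Soltanolkotabi et al. (2023) analyze asymmetric matrix sensing from an initialization exponentially small in $\kappa$. Polynomially small initialization suffices for recovery in matrix factorization (Ye and Du, 2021; Jiang et al., 2022) and under sufficiently small perturbations (Wind, 2023). Our Theorem 3.5 is an alignment counterpart of these results, included to locate the transition. Our lower bound shows that they have no such counterpart at accuracies below the sampling error.

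**Techniques.** We borrow the symmetric lifting used by Soltanolkotabi et al. and Wind, the imbalance estimate of Du et al. (2018), and the Frobenius-norm argument of Ye and Du for the antisymmetric part. Semidefinite bounds related to Lemma B.1 appear in Ye and Du and in Wind. The change of variables (A.4) is the classical Riccati decoupling of a linear system (Chang, 1972).

### 1.2 Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The columns of $U_k(A)$ are any choice of top $k$ left singular vectors of $A$. Positive constants $c,C$ are absolute, while $c_k,C_k$ depend only on $k$. They may change between occurrences. A matrix is $O(x)$ if its spectral norm is at most $Cx$.

## 2 Preliminaries

### 2.1 Kronecker Adapters

Let $\mathcal K$ be the rearrangement of entries with $\mathcal K(B\otimes A)=\operatorname{vec}(A)\operatorname{vec}(B)^\top$ (Van Loan and Pitsianis, 1993). Collect the vectorized components at step $t$ as the columns of $A_t\in\mathbb R^{m\times r}$ and $B_t\in\mathbb R^{n\times r}$, where $n=r_2d_{\rm out}/r_1$. The reshaped update is $M_t=A_tB_t^\top$.

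As in Bai et al., the loss is $\mathcal L=\frac1{2N}\|Y-WX\|_F^2$ with $X\in\mathbb R^{d_{\rm in}\times N}$. Define
$$\widehat\Sigma=\tfrac1NXX^\top,\qquad G=\mathcal K\big(\tfrac1N(Y-W_0X)X^\top\big),\qquad \mathcal E(M)=\mathcal K\big(\mathcal K^{-1}(M)(I-\widehat\Sigma)\big).$$
Gradient descent with learning rate $\eta$ is
$$\begin{aligned}A_{t+1}&=A_t+\eta\,(G-M_t+\mathcal E(M_t))B_t,\\ B_{t+1}&=B_t+\eta\,(G-M_t+\mathcal E(M_t))^\top A_t.\end{aligned}\tag{3}$$

### 2.2 The Sampling Error

Throughout, $\epsilon>0$ is a number such that
$$\|\mathcal E(M)\|\le\epsilon\|M\|_*\quad\text{for all }M.\tag{4}$$
Its size is governed by $d_\otimes=r_2+d_{\rm in}/r_2$, which can be as small as $2\sqrt{d_{\rm in}}$.

**Lemma 2.1.** *Let the inputs be i.i.d., isotropic and sub-Gaussian, and let $N\ge\max\{d_\otimes,u\}$ with $u>0$. With probability at least $1-2e^{-u}$, (4) holds with $\epsilon=C'\sqrt{(d_\otimes+u)/N}$, where $C'$ depends only on the sub-Gaussian norm.*

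The proof is in Appendix D.

## 3 Main Results

**Problem settings.** The entries of $A_0$ are i.i.d. $\mathcal N(0,\alpha^2)$, independent of the data, with $\alpha>0$, and $B_0=0$. Let $G$ have rank $r^*$ and singular triples $(\sigma_i,u_i,v_i)$ in decreasing order, with $\sigma_i=0$ for $i>r^*$. Assume $0<\eta\sigma_1\le1$, and fix $k\le r\le m$ with $\sigma_k>\sigma_{k+1}$.

Put $U=[u_1,\dots,u_k]$ and $V=[v_1,\dots,v_k]$, with orthonormal complements $U_\perp,V_\perp$. Define
$$\operatorname{err}_t=\|U_\perp^\top U_k(A_t)\|,\qquad \lambda_i=1+\eta\sigma_i,\qquad \kappa_\eta=\frac{\ln\lambda_1}{\ln(\lambda_k/\lambda_{k+1})}.$$
Bai et al. treat $k=r^*$. In that case $\kappa_\eta\le\kappa=\sigma_1/\sigma_k$ by concavity of the logarithm, and $\kappa_\eta\to\kappa$ as $\eta\to0$.

### 3.1 A Sufficient Initialization Scale

For $\theta\in(0,1)$ and $\xi\in(0,1/3)$, let
$$\rho=\frac{\sqrt{mr}}{\xi(r-k+1)},\qquad\Gamma=\frac{24\rho}{\theta}.$$

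**Theorem 3.1 (Upper bound).** *Assume (4) and*
$$\alpha\le c\,\Gamma^{-\kappa_\eta}\sqrt{\frac{\xi\,\sigma_1\min\{1,\theta/\epsilon\}}{r\,(k+m\Gamma^{-1/2})}}.\tag{5}$$
*Let $T=\lceil\ln\Gamma/\ln(\lambda_k/\lambda_{k+1})\rceil$. With probability at least $1-e^{-m}-2(3\xi)^{r-k+1}$,*
$$\operatorname{err}_T\le\theta\qquad\text{and}\qquad\|V_\perp^\top U_k(B_T)\|\le\theta.$$
*The same conclusion holds for any loss $f(W)$ whose gradient is $\ell$-Lipschitz in Frobenius norm on $\{\|W-W_0\|_F\le\sigma_1\}$, with $G=-\mathcal K(\nabla f(W_0))$ and $\epsilon=1+\ell$.*

The proof is in Appendix A.

**Remark 3.2 (Comparison with Bai et al.).** Take $k=r^*$, and take $u=N$ in Lemma 2.1. Then (5) improves the power of $\theta$ from $3\kappa/2$ to at most $\kappa+1/2$, a strict gain for every $\kappa>1$. For $B_t$, their Theorem C.1 requires $\alpha\le e^{-\Omega(1/\theta)}$.

Allowing $k<r^*$ also matters. Suppose $Y=(W_0+\Delta)X$ and $\mathcal K(\Delta)$ has rank $k$. Then $G=\mathcal K(\Delta)-\mathcal E(\mathcal K(\Delta))$. If sampling raises the rank, then $\sigma_{r^*}\le\epsilon\|\mathcal K(\Delta)\|_*$, so the exponent in (1) diverges as $\epsilon\to0$. The exponent in (5) stays bounded.

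### 3.2 The Threshold Is Sharp

Define
$$\theta_*=\Big[\frac{\epsilon\,r\alpha^2}{\sigma_1}\Big(\frac mr\Big)^{\kappa_\eta}\Big]^{1/(2\kappa_\eta+1)}.$$

**Theorem 3.3 (Lower bound at all times).** *Let $2\le k\le\min\{r,d_{\rm out}/r_1\}$, $m\ge Cr$ and $d_{\rm in}/r_2\ge2$. Prescribe $\sigma_1\ge\dots\ge\sigma_k>0$ with $\sigma_2\le(1-\gamma)\sigma_1$, where $\gamma\in(0,1)$. Take $N\ge d_{\rm in}$ standard Gaussian inputs, and set $\epsilon=C_0\sqrt{d_\otimes/N}$ for a large absolute constant $C_0$. Assume $\epsilon$ is below a constant $\epsilon_0(r,\gamma)>0$.*

*There are labels $Y$, independent of $A_0$, for which $G$ has exactly the prescribed nonzero singular values and the following holds with probability at least $0.95$. Inequality (4) is valid, and whenever $\eta\sigma_1\le\epsilon$ and $\alpha\le\sqrt{\sigma_1}(\epsilon/m)^{7/\gamma}$, every $t\ge0$ satisfies*
$$\operatorname{err}_t\ge c_k\min\Big\{\epsilon,\ \sqrt{\frac mr}\,\lambda_k^{-t}+\frac{\epsilon r\alpha^2}{\sigma_1}\lambda_1^{2t}\Big\}\ge c_k\min\{\epsilon,\theta_*\}.\tag{6}$$

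*For LoRA ($r_1=r_2=1$), one may instead take $Y=(W_0+\Delta)X$ for any fixed rank-$k$ matrix $\Delta$ with $\sigma_2(\Delta)\le(1-2\gamma)\sigma_1(\Delta)$. The $\sigma_i$ are then the singular values of the resulting $G$.*

The proof is in Appendix B. The two summands in (6) describe a race. The weakest direction needs time to emerge from the initialization, while sampling error tilts the strongest direction as it grows. The tilt never disappears.

**Corollary 3.4 (The best alignment ever reached).** *Under the assumptions of Theorem 3.3, with probability at least $0.9$,*
$$c_k\theta_*\le\inf_{t\ge0}\operatorname{err}_t\le Ck\,\theta_*\qquad\text{whenever }Ck\,\theta_*\le\min\{\epsilon,m^{-2}\}.$$

*Proof.* The lower bound is (6). For the upper bound, apply Theorem 3.1 with a small absolute $\xi$ and $\theta=Ck\theta_*$. We have $\Gamma\ge m^2$, and $r/(r-k+1)\le k$ gives $\rho\le k\sqrt{m/r}/\xi$. Hence (5) follows from
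$$\theta_*^{2\kappa_\eta+1}\le\frac{c^2\xi}{k+1}\Big(\frac{\xi}{24k}\Big)^{2\kappa_\eta}\theta^{2\kappa_\eta+1},$$
which holds for large $C$. ∎

The best error therefore scales as $\alpha^{2/(2\kappa_\eta+1)}$, whereas (1) gives $\alpha^{2/(3\kappa)}$. The running time is sharp as well: by (6), error $\theta<c_k\epsilon$ requires $\lambda_k^t\ge c_k\sqrt{m/r}/\theta$.

### 3.3 Sample Size and Component Design

The lower bound obstructs accuracy $\theta$ when $N\le c_kd_\otimes/\theta^2$. With more data the obstruction disappears.

**Theorem 3.5 (Many samples).** *Let $k=r^*$, $\tau=\kappa\ln\Gamma$ and $\theta_0=\min\{\theta,1/\rho\}$. Assume (4) and*
$$\eta\sigma_1\le\frac c{r\tau^2},\qquad\epsilon\le\frac{c\,\theta_0}{r\sqrt k\,\tau^2},\qquad\alpha\le\frac{c\,\theta_0\sqrt{\sigma_1}}{\tau\sqrt{km}}.$$
*With the probability in Theorem 3.1, $\operatorname{err}_T\le\theta$ at $T=\lceil\ln\Gamma/\ln(1+\eta\sigma_k/2)\rceil$.*

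The proof is in Appendix C. For $\theta\le1/\rho$, it suffices to have $N\gtrsim r^2k\tau^4d_\otimes/\theta^2$. The transition thus occurs at $N\approx d_\otimes/\theta^2$, up to factors polynomial in $r$, $\kappa$ and $\ln\Gamma$.

**Remark 3.6 (Consequences for component design).** At a fixed spectrum, the threshold (2) is proportional to $r^{(\kappa_\eta-1)/2}m^{-\kappa_\eta/2}d_\otimes^{-1/4}$. This supports the preference of Bai et al. for small $r_1$ and large $r_2$, although the spectrum itself varies with these two parameters. The spectrum does not vary with $r$, and the sharp threshold *increases* with $r$, whereas (1) decreases. The saturation in $r$ seen in their experiments therefore needs a different explanation.

## 4 Conclusion and Limitations

We have determined the initialization threshold for accurate alignment of Kronecker adapters. The lower bound assumes a simple top singular value, $\eta\sigma_1\le\epsilon$ and a polynomially small initialization. It does not address large initializations or the case $k<r^*$. All results concern one adapted weight trained by full-batch gradient descent, and we make no claim about test accuracy.

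## A Proof of Theorem 3.1

In Appendices A–C we normalize $\sigma_1=1$. To do so, divide $G$ by $\sigma_1$, divide both factors by $\sqrt{\sigma_1}$, and multiply $\eta$ by $\sigma_1$. This preserves (4).

### Part 1: A triangular form of the dynamics

For $M\in\mathbb R^{m\times n}$ write $\overline M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Set
$$Z_t=\frac1{\sqrt2}\begin{pmatrix}A_t\\B_t\end{pmatrix},\quad J=\operatorname{diag}(I_m,-I_n),\quad\Omega_t=Z_tZ_t^\top,\quad\Xi_t=\overline{\mathcal E(M_t)}.$$
Since $\overline{M_t}=\Omega_t-J\Omega_tJ$, iteration (3) becomes
$$Z_{t+1}=H_tZ_t,\qquad H_t=I+\eta\overline G+\eta E_t,\qquad E_t=-\Omega_t+J\Omega_tJ+\Xi_t.\tag{A.1}$$

For $i\le k$, the vectors $e_i=(u_i;v_i)/\sqrt2$ and $Je_i$ are eigenvectors of $\overline G$ with eigenvalues $\sigma_i$ and $-\sigma_i$. Complete them to an orthonormal eigenbasis. In this basis write $Z=(P;Q)$ and $Q=(P^-;K)$, where $P$ and $P^-$ have rows $e_i^\top Z$ and $e_i^\top JZ$. Superscripts $11,12,21,22$ denote blocks for the splitting $(P;Q)$. Let $S=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. For every $x\in\mathbb R^r$,
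$$U^\top A=P+P^-,\quad V^\top B=P-P^-,\quad\|U_\perp^\top Ax\|^2+\|V_\perp^\top Bx\|^2=2\|Kx\|^2.\tag{A.2}$$
We have $\|M\|_*\le\|Z\|_F^2$, and the first block of $JZ$ is $P^-$. Therefore
$$\|\Xi\|\le\epsilon\|Z\|_F^2,\quad\|E\|\le(1+\epsilon)\|Z\|_F^2,\quad\|E^{21}\|\le2\|Q\|\|Z\|+\epsilon\|Z\|_F^2.\tag{A.3}$$

Start from $F_0=0$ and $R_0=Q_0$. As long as $L_t=H_t^{11}+H_t^{12}F_t$ is invertible, define
$$F_{t+1}=(H_t^{21}+H_t^{22}F_t)L_t^{-1},\qquad R_{t+1}=(H_t^{22}-F_{t+1}H_t^{12})R_t.\tag{A.4}$$
Substitution in (A.1) gives, by induction,
$$Q_t=F_tP_t+R_t,\qquad P_{t+1}=L_tP_t+H_t^{12}R_t.\tag{A.5}$$

**Lemma A.1.** *If $Q=FP+R$ and $\sigma_k(P)>0$, both alignment errors are at most $3(\|F\|+\|R\|/\sigma_k(P))$.*

*Proof.* Put $f=\|F\|$ and $g=\|R\|/\sigma_k(P)$. We may assume $f+g<1/3$. By (A.2), every unit $x$ satisfies $\|Ax\|\ge(1-f)\|Px\|-\|R\|$. Hence $\sigma_k(A)\ge(1-f-g)\sigma_k(P)$.

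For unit $x$ in the top $k$ right singular subspace of $A$, these inequalities give
$$\|R\|\le\frac{g\|Ax\|}{1-f-g},\qquad\|Px\|\le\frac{\|Ax\|}{1-f-g}.$$
Thus $\|U_\perp^\top Ax\|\le\sqrt2(f\|Px\|+\|R\|)\le3(f+g)\|Ax\|$. The proof for $B$ is identical. ∎

### Part 2: The early phase

**Lemma A.2.** *Fix $T\ge0$ and define*
$$z=\lambda_1^T\big(\|P_0\|_F+(\lambda_{k+1}/\lambda_1)^{T/4}\|Q_0\|_F\big),\quad y=\lambda_{k+1}^T\|Q_0\|,\quad\delta=(1+\epsilon)z^2.$$
*If $\delta\le c$, then $\|Z_t\|_F\le2z$ for $t\le T$, and*
$$\|F_T\|\le C(\epsilon z^2+zy),\qquad R_T=(I+\eta\overline G^{22})^TQ_0+O(\delta y),$$
$$(1-C\delta)\lambda_k^T\sigma_k(P_0)-C\delta y\le\sigma_k(P_T)\le2\lambda_k^T\|P_0\|+C\delta y.$$

*Proof.* Let $z_j=z\lambda_1^{3(j-T)/4}$ and $h_j=4\eta(1+\epsilon)z_j^2$. For $j\le T$, we have $\lambda_{k+1}^j\le\lambda_{k+1}^{T/4}\lambda_1^{3j/4}$, so
$$\lambda_1^j\|P_0\|_F+\lambda_{k+1}^j\|Q_0\|_F\le z_j.\tag{A.6}$$
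Summing geometric series with $\lambda_1=1+\eta\le2$ gives
$$\sum_{j<T}\eta z_j\le Cz,\qquad\sum_{j<T}\eta z_j^2\le Cz^2,\qquad\sum_{j<T}h_j\lambda_1^{T-j}\le C\delta.\tag{A.7}$$

We prove inductively that $\|F_j\|\le1$ and $\|Z_j\|_F\le2z_j$. Both hold at $j=0$. Suppose they hold for $j\le t<T$. By (A.3), $\eta\|E_j\|\le h_j$, so $\|L_j-(I+\eta S)\|\le2h_j$ and $L_j$ is invertible. Also $\|I+\eta\overline G^{22}\|\le\lambda_{k+1}\le\lambda_k$. It follows that
$$\|F_{j+1}\|\le(1+Ch_j)\big(\|F_j\|+\eta\|E_j^{21}\|\big),\tag{A.8}$$
and hence $\|F_{t+1}\|\le C\delta\le1$. Now (A.4) and (A.5) give
$$\|R_{j+1}\|_F\le(\lambda_{k+1}+2h_j)\|R_j\|_F,\qquad\|P_{j+1}\|_F\le(\lambda_1+2h_j)\|P_j\|_F+h_j\|R_j\|_F.$$
Unrolling these inequalities and using (A.6)–(A.7), we obtain
$$\|Z_{t+1}\|_F\le(1+\|F_{t+1}\|)\|P_{t+1}\|_F+\|R_{t+1}\|_F\le(1+C\delta)z_{t+1}.$$
This closes the induction.

Lemma D.2, applied to the factors of $R_T$ divided by $\lambda_{k+1}$, gives the formula for $R_T$. It also gives $\|R_j\|\le2y$ for all $j\le T$. By (A.3) and (A.5),
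$$\|E_j^{21}\|\le C(z_j^2\|F_j\|+z_jy+\epsilon z_j^2).$$
Inserting this in (A.8) and unrolling gives the bound on $F_T$.

Finally, let $\Phi_j=L_{j-1}\cdots L_0$. Lemma D.2, applied to the factors $\lambda_kL_j^{-1}$, shows that $\sigma_k(\Phi_j)=(1+O(\delta))\lambda_k^j$. By (A.5),
$$P_T=\Phi_T\widehat P,\qquad\widehat P=P_0+\sum_{j<T}\Phi_{j+1}^{-1}H_j^{12}R_j.$$
The sum has norm at most
$$Cy\lambda_k^{-T}\sum_{j<T}h_j(\lambda_k/\lambda_{k+1})^{T-j}\le C\delta y\lambda_k^{-T}.$$
The last claim follows from $\sigma_k(\Phi_T)\sigma_k(\widehat P)\le\sigma_k(P_T)\le\sigma_k(\Phi_T)\|\widehat P\|$. ∎

### Part 3: Gaussian initialization

We have $P_0=U^\top A_0/2$ and $\|Q_0\|\le\|Z_0\|=\|A_0\|/\sqrt2$. By Lemma D.1, with the probability stated in the theorem,
$$\|Z_0\|\le3\alpha\sqrt m,\qquad\sigma_k(P_0)\ge\frac{\alpha\sqrt m}{2\rho},\qquad\|P_0\|_F^2\le\frac{\alpha^2kr}\xi.\tag{A.9}$$
The choice of $T$ gives $(\lambda_{k+1}/\lambda_k)^T\le1/\Gamma$ and $\lambda_1^T\le2\Gamma^{\kappa_\eta}$. With $c$ the constant in (5), it follows that
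$$z^2\le Cc^2\min\{1,\theta/\epsilon\},\qquad\delta\le Cc^2,\qquad y\le\tfrac\theta4\lambda_k^T\sigma_k(P_0)\le\theta z.$$
For small $c$, Lemma A.2 yields $\|F_T\|\le\theta/24$ and $\|R_T\|/\sigma_k(P_T)\le7\theta/24$. Lemma A.1 proves both alignment bounds.

For a general loss, (3) holds with
$$\mathcal E(M)=M-\mathcal K\big(\nabla f(W_0+\mathcal K^{-1}M)-\nabla f(W_0)\big).$$
This map satisfies (4) with $\epsilon=1+\ell$ on the given ball. The proof did not use linearity of $\mathcal E$. It used (4) only at iterates with $\|M_j\|_*\le4z^2\le1$ in normalized units, and these lie in the ball. ∎

## B Proof of Theorem 3.3

### Part 1: A bound for all times

Let $D_t=Z_t^\top JZ_t=\frac12(A_t^\top A_t-B_t^\top B_t)$. Let $\overline G_+$ be the positive semidefinite part of $\overline G$.

**Lemma B.1.** *For the squared loss, suppose $\mu=r(\epsilon+\eta)+\|Z_0\|^2\le c$. Set $\nu=C\sqrt\mu$ with $C$ large. For all $t$,*
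$$\Omega_t\preceq\overline G_++\nu I,\qquad\|D_t\|\le\|Z_0\|^2+\eta r\|\Omega_t\|,$$
$$\Omega_{t+1}=\Omega_t+\eta(\overline G\Omega_t+\Omega_t\overline G-2\Omega_t^2)+O(\eta\mu).\tag{B.1}$$

*Proof.* The first inequality holds at time $0$. Assume it holds through time $t$, so these iterates lie in the convex set $\{\|Z\|^2\le2\}$.

In a direction $(\dot A,\dot B)$, put $\dot M=\dot AB^\top+A\dot B^\top$. The second derivative of the loss is
$$\langle\dot M,\dot M-\mathcal E(\dot M)\rangle-2\langle G-M+\mathcal E(M),\dot A\dot B^\top\rangle.$$
Since $\dot M$ has rank at most $2r$, (4) bounds this by $C(\|\dot A\|_F^2+\|\dot B\|_F^2)$ on that set. The descent lemma therefore gives
$$\frac\eta2\sum_{j<t}\|\nabla\mathcal L_j\|_F^2\le\mathcal L_0-\mathcal L_t\le\langle G,M_t\rangle\le r\|\Omega_t\|.$$
The terms linear in $\eta$ cancel in $D_{j+1}-D_j$, leaving a matrix of norm at most $\frac{\eta^2}2\|\nabla\mathcal L_j\|_F^2$. This proves the bound on $D_t$. Expanding $H_t\Omega_tH_t$ and using $J\Omega J\Omega=JZDZ^\top$ proves (B.1).

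Put $\Lambda=\overline G_++\nu I$ and $\Theta=I+\eta(\overline G-\Lambda-\Omega_t)$. Then (B.1) can be written as
$$\Omega_{t+1}-\Lambda=\Theta(\Omega_t-\Lambda)\Theta+2\eta\Lambda(\overline G-\Lambda)+O(\eta\mu).$$
The first term is negative semidefinite, and the second is at most $-2\eta\nu^2I$. The choice of $\nu$ closes the induction. ∎

From now on $G$ has rank $k$. We write $O_*(\cdot)$ for bounds whose constants depend only on $(r,\gamma)$. We write $o(1)$ for quantities tending to zero with $\epsilon$ at fixed $(r,\gamma)$, uniformly in all other parameters and in $t$. In Theorem 3.3, $\mu=O_*(\epsilon)$ and $\nu=o(1)$.

### Part 2: The instances

We arrange for a unit vector $w\perp U$ with
$$\beta:=w^\top\mathcal E(u_1v_1^\top)v_1\ge c\epsilon,\qquad w^\top\mathcal E(uv_j^\top)v_1=0\quad(u\in\mathbb R^m,\ 2\le j\le k).\tag{B.2}$$

Index the rows of $X$ as $X_{il}$, with $i\le r_2$ and $l\le d_{\rm in}/r_2$. Let $\mathbf f_i$ denote coordinate vectors of the appropriate dimension. With probability at least $0.99$, there are unit vectors $\mathbf b\in\mathbb R^{r_2}$ and $\mathbf a\perp\mathbf a'$ in $\mathbb R^{d_{\rm in}/r_2}$ such that
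$$-(\mathbf b\otimes\mathbf a)^\top\widehat\Sigma(\mathbf b\otimes\mathbf a')\ge c\sqrt{d_\otimes/N}.$$

*Case 1: $r_2\le d_{\rm in}/r_2$.* Given $X_{11}$, the numbers $\langle X_{11},X_{1l}\rangle/N$, $l\ge2$, are independent centered Gaussians of variance $\|X_{11}\|^2/N^2$. Take $\mathbf b=\mathbf f_1$, $\mathbf a=\mathbf f_1$, and $\mathbf a'$ opposite to the vector of these numbers.

*Case 2: $r_2>d_{\rm in}/r_2$.* Consider the symmetric matrix with entries $(\langle X_{i1},X_{j2}\rangle+\langle X_{j1},X_{i2}\rangle)/(2N)$. Given $X_{11}$ and $X_{12}$, the off-diagonal entries of its first row are independent centered Gaussians of variance $(\|X_{11}\|^2+\|X_{12}\|^2)/(4N^2)$. With probability at least $0.99$, its norm is therefore at least $c\sqrt{r_2/N}$. Let $\mathbf b$ be an eigenvector attaining the norm, and take $\mathbf a=\mathbf f_1$, $\mathbf a'=\pm\mathbf f_2$.

Now set
$$u_1=\operatorname{vec}(\mathbf f_1\mathbf a^\top),\qquad w=\operatorname{vec}(\mathbf f_1\mathbf a'^\top),\qquad v_j=\operatorname{vec}(\mathbf f_j\mathbf b^\top).$$
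Choose orthonormal $u_2,\dots,u_k$ orthogonal to $u_1$ and $w$. Identity (D.1) gives (B.2). The labels $Y=W_0X+\mathcal K^{-1}(G)\widehat\Sigma^{-1}X$ realize $G=\sum_{j\le k}\sigma_ju_jv_j^\top$.

For LoRA with a fixed $\Delta$, we have $G=\widehat\Sigma\Delta^\top$, $\mathcal E(M)=(I-\widehat\Sigma)M$ and $\|I-\widehat\Sigma\|\le\epsilon$. Thus $\sigma_2\le(1-\gamma)\sigma_1$, and the second condition in (B.2) is automatic. Let $U^\Delta$ and $u_1^\Delta$ be the counterparts of $U$ and $u_1$ for $\Delta^\top$. The projectors onto $U$ and $U^\Delta$ differ by $O(\epsilon)$. Wedin's perturbation theorem gives $\|u_1-u_1^\Delta\|=O(\epsilon/\gamma)$ after a choice of sign. The best $w$ therefore has
$$\beta\ge\|(U_\perp^\Delta)^\top\widehat\Sigma u_1^\Delta\|-O(\epsilon^2/\gamma)\ge c\epsilon,$$
by rotation invariance and the calculation in Case 1.

In either construction, Lemmas 2.1 and D.1 show that, with probability at least $0.95$, we have (4), (B.2) and
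$$c\alpha\sqrt m\le\sigma_r(U_\perp^\top A_0)\le\|A_0\|\le C\alpha\sqrt m,\qquad c\alpha\sqrt r\le\|u_1^\top A_0\|\le\|U^\top A_0\|\le C\alpha\sqrt r.\tag{B.3}$$
The rest of the proof is deterministic.

### Part 3: The strongest direction

Let $\omega_t=\alpha\sqrt r\lambda_1^t$, and let $t_1$ be the first time with $\epsilon\omega_t^3\ge\alpha\sqrt m$. Then $t_1\ge1$, so $\epsilon\omega_{t_1}^3\le8\alpha\sqrt m$ and $\omega_{t_1}=o(1)$. Moreover,
$$\lambda_1^{3t_1}\ge\omega_0^{-2},\qquad\omega_0\le(\epsilon/m)^{6/\gamma},\qquad\lambda_2/\lambda_1\le\lambda_1^{-\gamma/2}.$$
Together these give
$$(\lambda_2/\lambda_1)^{t_1}\le(\epsilon/m)^2.\tag{B.4}$$

We apply Lemma A.2 with $T=t$, splitting either after $k$ rows or after one row. In both cases (B.3)–(B.4) give $z\le C_k\omega_{\max\{t,t_1\}}$, since $z$ increases with $T$. Let $t_3$ be the last time with $\omega_t\le c_k'$. Choose $c_k'$ so that $\delta$ is below a sufficiently small absolute constant for all $t\le t_3$.

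Define $p=e_1^\top Z$, $p^-=e_1^\top JZ$ and $s=\|p\|^2$. Write $\Omega e_1=s(e_1+g)$ with $g\perp e_1$. We claim that for every $t\ge t_1$,
$$\begin{gathered}c_k\min\{1,\omega_t^2\}\le s\le1+o(1),\qquad\|\Omega\|\le C_ks,\qquad\|Q\|_F=o(\sqrt s),\\ \|g\|=O_*(\epsilon),\qquad\|p^-\|=O_*(\epsilon s^{3/2}),\qquad\|D\|+\|\Xi\|=O_*(\epsilon s).\end{gathered}\tag{B.5}$$
Lemma B.1 gives the upper bound on $s$. The last estimate follows from the first two, Lemma B.1, (A.3), and $\alpha\sqrt m\le\epsilon\min\{1,\omega_t\}$. We prove the others in two cases.

*Case 1: $t_1\le t\le t_3$.* Split after one row. Then $y\le C\epsilon^2\omega_t$, and Lemma A.2 gives
$$c\omega_t\le\sqrt s\le\|Z\|_F\le C_k\omega_t,\qquad\|g\|\le\|F\|+\|R\|/\sqrt s\le C_k\epsilon.$$
Split instead after $k$ rows. Now $y=\|Q_0\|\le C\epsilon\omega_t^3$, so
$$\|Q\|\le\|F\|\|P\|+\|R\|\le C_k\epsilon\omega_t^3.\tag{B.6}$$
This gives the estimates for $Q$ and $p^-$.

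*Case 2: $t\ge t_3$.* By Case 1 and the choice of $t_3$, we have $c_k\le s_{t_3}\le1/4$. We show inductively that $s_t\ge s_{t_3}$ and $\|g_t\|\le C_1\epsilon$ for a large $C_1(r,\gamma)$. The first column of (B.1) gives
$$s_{t+1}=s_t\big(1+\eta(2-2s_t+o(1))\big),$$
$$s_{t+1}g_{t+1}=\big[I+\eta\big(\overline G_\perp+(1-2s_t)I-2\Omega_{t,\perp}\big)\big]s_tg_t+O_*(\eta\epsilon),$$
where $\perp$ denotes compression to $e_1^\perp$.

Thus $s$ increases when $s_t\le1/2$, and otherwise $s_{t+1}\ge1/4$. The bracketed matrix is positive semidefinite with norm at most $1+\eta(2-\gamma-2s_t)$. Hence
$$\|g_{t+1}\|\le(1-\eta\gamma/2)\|g_t\|+O_*(\eta\epsilon).$$
The last constant does not depend on $C_1$, so the induction closes.

Lemma B.1 gives $\|\Omega\|\le2$ and $\|Q\|_F^2\le r\nu=o(1)$. Finally, (A.1) gives
$$p^-_{t+1}=p^-\big((1-\eta)I-\eta Z^\top Z\big)+\eta pD+\eta e_1^\top J\Xi Z.$$
So $\|p^-_{t+1}\|\le(1-\eta)\|p_t^-\|+O_*(\eta\epsilon)$, and $p^-$ remains $O_*(\epsilon)$. Since $s\ge c_k$, this proves (B.5).

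### Part 4: The tilt persists

Put $\bar w=(w;0)$, $q=\bar w^\top Z$ and $\psi=qp^\top$. We have $\overline G\bar w=0$, $J\bar w=\bar w$ and $\|q\|\le\|Q\|$. For $t\ge t_1$, (A.1) and (B.5) give
$$\begin{aligned}p_{t+1}&=(1+\eta(1-s))p+\eta(-sg^\top Z+p^-D+e_1^\top\Xi Z)\\&=(1+\eta(1-s))p+O_*(\eta\epsilon s^{3/2}),\\ q_{t+1}&=q-\eta qZ^\top Z+\eta qD+\eta\bar w^\top\Xi Z.\end{aligned}$$
In particular, $\|q_{t+1}\|=o(\sqrt s)$. Using $Zp^\top=s(e_1+g)$ and (B.5), we obtain
$$q_{t+1}p^\top=(1-\eta s)\psi+\eta s\,\bar w^\top\Xi e_1+\eta\,o(\epsilon s^2).$$

By (A.2), $\|M-UPP^\top V^\top\|_*\le C\|Q\|_F\|Z\|_F=o(s)$. The first column of $PP^\top$ is $s\mathbf f_1+O_*(\epsilon s)$. Thus (4) and (B.2) imply
$$\bar w^\top\Xi e_1=\tfrac1{\sqrt2}w^\top\mathcal E(M)v_1=s\big(\beta/\sqrt2+o(\epsilon)\big).$$
Combining these estimates gives
$$\psi_{t+1}=(1+\eta(1-s))\big[(1-\eta s)\psi+\eta s^2(\beta/\sqrt2+o(\epsilon))\big],$$
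$$s_{t+1}^2=s^2\big(1+\eta(1-s+o(1))\big)^4.$$
The ratio $\phi_t=\psi_t/s_t^2$ therefore satisfies
$$\phi_{t+1}\ge(1-\eta\vartheta_t)\phi_t+\eta\beta/2,\qquad\vartheta_t=3-2s_t+o(1)\in[1/2,4].$$
By (B.6), $|\phi_{t_1}|\le C_k\epsilon$. Consequently,
$$\phi_t\ge\frac\beta8\big(1-(1-4\eta)^{t-t_1}\big)-C_k\epsilon(1-\eta/2)^{t-t_1}.$$
Hence $\phi_t\ge\beta/16$ for all $t\ge t_2:=t_1+\lceil C_k'/\eta\rceil$, with $C_k'$ large. Also $\omega_{t_2}\le C_k\omega_{t_1}=o(1)$, so $t_2\le t_3$. For $t\ge t_2$, (A.2) and (B.5) now give
$$w^\top AA^\top u_1=\sqrt2\,q(p+p^-)^\top\ge c\epsilon s^2.$$

Let $\Pi$ project onto $U_k(A)$. It commutes with $AA^\top$, and $\|\Pi-UU^\top\|=\operatorname{err}_t$. Therefore
$$w^\top AA^\top u_1=w^\top\Pi AA^\top u_1+w^\top AA^\top(I-\Pi)u_1\le2\operatorname{err}_t\|A\|^2.$$
Since $\|A\|^2\le C_ks$, we conclude that
$$\operatorname{err}_t\ge c_k\epsilon\min\{1,\omega_t^2\}\qquad(t\ge t_2).\tag{B.7}$$

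### Part 5: The weakest direction

Fix $t\le t_3$ and apply Lemma A.2, splitting after $k$ rows. By the min–max principle, the top $k$ right singular subspace of $A_t$ contains a unit $x$ with $\|P_tx\|\le\sigma_k(P_t)$. Put $\pi=\alpha\sqrt r\lambda_k^t+\alpha\sqrt m$. Lemma A.2 gives
$$\|P_tx\|\le\min\{C\pi,2z\},\qquad\|A_tx\|\le C\pi,\qquad\|F_tP_tx\|\le C\epsilon z^2\pi+C\delta\alpha\sqrt m.$$

The matrix $I+\eta\overline G$ fixes the columns of $(U_\perp;0)$. The formula for $R_t$, (B.3) and the smallness of $\delta$ thus imply
$$\|U_\perp^\top A_tx\|\ge c\alpha\sqrt m-C\epsilon z^2\pi.$$
The left side is at most $\operatorname{err}_t\|A_tx\|$. With $\chi_t=\min\{1,\sqrt{m/r}\,\lambda_k^{-t}\}$, we get
$$\operatorname{err}_t\ge c\chi_t-C_k\epsilon\,\omega_{\max\{t,t_1\}}^2\qquad(t\le t_3).\tag{B.8}$$

For $t\le t_2$, the definition of $t_1$, (B.4) and $\lambda_k\le\lambda_2$ give
$$\epsilon\omega_{t_2}^2\le C_k\sqrt{m/r}\,\lambda_1^{-t_1}\le C_k\epsilon^2\lambda_k^{-t_2}\le C_k\epsilon^2\chi_t.$$
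So (B.8) yields $\operatorname{err}_t\ge c_k(\chi_t+\epsilon\omega_t^2)$ in this range. For $t_2\le t\le t_3$, the same bound follows by adding a large multiple of (B.7) to (B.8). For $t>t_3$, (B.7) gives $\operatorname{err}_t\ge c_k\epsilon$. This proves the first inequality in (6).

The second follows because
$$\big(\sqrt{m/r}\,\lambda_k^{-t}\big)^{2\kappa_\eta}\cdot\epsilon\omega_t^2=\theta_*^{2\kappa_\eta+1},$$
so one of the two summands in (6) is at least $\theta_*$. ∎

## C Proof of Theorem 3.5

Work on the event (A.9). Let $c$ be the constant in the theorem, and put $\zeta=c\theta_0/\tau$. We have $\eta T\le5\tau$. Lemma B.1 applies with $\nu\le C\sqrt c/\tau$, and gives $\|Z_t\|^2\le2$, $P_tP_t^\top\preceq S+\nu I$ and $\|\Xi_t\|\le2r\epsilon$. All estimates below are for $t\le T$.

### Part 1: The complement stays small

By (3),
$$U_\perp^\top A_{t+1}=U_\perp^\top A_t(I-\eta B_t^\top B_t)+O(\eta r\epsilon),$$
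and the analogous identity holds for $B$. Hence $\|K_t\|\le C(\alpha\sqrt m+\tau r\epsilon)\le C\zeta/\sqrt k$.

Using $D=P^\top P^-+(P^-)^\top P+O(\|K\|^2)$ in (A.1) gives
$$P^-_{t+1}=P^-_t-\eta\mathcal T_t(P_t^-)+O\big(\eta(\|K_t\|^2+r\epsilon)\big),$$
where, for $\Psi\in\mathbb R^{k\times r}$,
$$\mathcal T_t(\Psi)=(S-PP^\top)\Psi+\Psi Q^\top Q+\Psi P^\top P-P\Psi^\top P.$$
This operator is self-adjoint for the Frobenius inner product. Its last two terms have the quadratic form $\|P\Psi^\top\|_F^2-\operatorname{tr}((P\Psi^\top)^2)\ge0$. Its spectrum therefore lies in $[-\nu,C]$, and
$$\|P_{t+1}^-\|_F\le(1+\eta\nu)\|P_t^-\|_F+C\eta\sqrt k(\|K_t\|^2+r\epsilon).$$
Unrolling gives $\|P_t^-\|_F\le C\zeta$. Thus $\|Q_t\|\le C\zeta$, and in the splitting $(P;P^-;K)$,
$$H_t=I+\eta\operatorname{diag}(S-P_tP_t^\top,\ P_tP_t^\top-S,\ 0)+O(\eta\zeta).$$

### Part 2: All signal directions grow

While $\|F_t\|\le1$, both $\|L_t^{-1}\|$ and $\|H_t^{22}\|$ are at most $1+C\eta(\nu+\zeta)$. For small $c$, induction in (A.4) gives
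$$\|F_t\|\le C\zeta\tau\le\theta/24,\qquad\|R_t\|\le\tfrac76\|Q_0\|\le\tfrac72\alpha\sqrt m.$$

Let $\pi_t=(1+\eta\sigma_k/2)^t\alpha\sqrt m/(2\rho)$. The assumptions imply $\pi_t^2\le\sigma_k/4$ and $\zeta\|R_t\|\le Cc\,\sigma_k\pi_t$. Also,
$$L_t=\big(I+\eta S+O(\eta\zeta+\eta^2)\big)(I-\eta P_tP_t^\top),$$
and $x\mapsto x-\eta x^3$ is increasing on $[0,\sqrt2]$. If $\sigma_k(P_t)\ge\pi_t$, then (A.5) gives
$$\sigma_k(P_{t+1})\ge\big[(1+\eta\sigma_k(1-Cc))(1-\eta\sigma_k/4)-Cc\,\eta\sigma_k\big]\pi_t\ge\pi_{t+1}.$$
By (A.9) and induction, $\sigma_k(P_T)\ge\pi_T\ge12\alpha\sqrt m/\theta$. Hence $\|R_T\|/\sigma_k(P_T)\le7\theta/24$, and Lemma A.1 finishes the proof. ∎

## D Basic Lemmas

**Proof of Lemma 2.1.** Reshape unit vectors $u,u'\in\mathbb R^m$ and $v,v'\in\mathbb R^n$ into component matrices $\mathsf U,\mathsf U',\mathsf V,\mathsf V'$. Since $\mathcal K$ is a Frobenius isometry,
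$$u'^\top\mathcal E(uv^\top)v'=\operatorname{tr}\big[(\mathsf V'^\top\mathsf V\otimes\mathsf U'^\top\mathsf U)(I-\widehat\Sigma)\big].\tag{D.1}$$
Both Kronecker factors have nuclear norm at most one. Expanding them and $M$ in singular vectors shows that (4) holds whenever
$$\epsilon\ge\sup\big|(\mathbf b\otimes\mathbf a)^\top(I-\widehat\Sigma)(\mathbf b'\otimes\mathbf a')\big|,$$
with the supremum over unit $\mathbf b,\mathbf b'\in\mathbb R^{r_2}$ and $\mathbf a,\mathbf a'\in\mathbb R^{d_{\rm in}/r_2}$.

This form is linear in each of the four vectors. Its supremum is thus at most twice its maximum over four $1/8$-nets, which give at most $17^{2d_\otimes}$ quadruples. At each quadruple it is an average of $N$ independent centered sub-exponential variables. Bernstein's inequality bounds the probability of exceeding $x$ by $2\exp(-c'N\min\{x,x^2\})$, with $c'$ depending only on the sub-Gaussian norm. A union bound finishes the proof. ∎

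**Lemma D.1.** *Let $\mathsf N$ be an $a\times b$ standard Gaussian matrix with $a\ge b$.*

1. *Each of the events $\sigma_1(\mathsf N)>\sqrt a+\sqrt b+u$ and $\sigma_b(\mathsf N)<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.*
2. $\mathbb P\big(\sigma_b(\mathsf N)\le\xi(a-b+1)/\sqrt a\big)\le(e\xi)^{a-b+1}$.
3. $\mathbb P\big(\|\mathsf N\|_F^2\ge ab/\xi\big)\le(3\xi)^a$.

Item 1 is Theorem II.13 of Davidson and Szarek (2001). Item 2 is due to Chen and Dongarra (2005), in the form of Proposition A.3 of Halko et al. (2011). For $b=1$ it follows from the chi-squared Chernoff bound. Item 3 is Markov's inequality with $\mathbb E\|\mathsf N\|_F^{2a}=\prod_{j=0}^{a-1}(ab+2j)\le(3ab)^a$.

**Lemma D.2.** *If $\|\mathsf C_j\|\le1$ and $\|\mathsf C_j'-\mathsf C_j\|\le\delta_j$, then $\|\prod_j\mathsf C_j'-\prod_j\mathsf C_j\|\le\exp(\sum_j\delta_j)-1$.*

*Proof.* Expanding the first product bounds the difference by $\prod_j(1+\delta_j)-1$. ∎
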